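\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ep}{\epsilon_{\mathrm{P}}}
\newcommand{\ed}{\epsilon_{\mathrm{D}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\half}{\tfrac12}
\newcommand{\ass}[2]{\par\medskip\noindent\fbox{\textbf{#1}}\quad #2\par\medskip}
\newcommand{\algo}[2]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
  \textbf{#1}\par\smallskip #2\end{minipage}}\end{center}}

\title{The optimal evaluation complexity of scaled KKT points\\
when only the highest derivative has a\\ prescribed Lipschitz constant}
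\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Minimization subject to nonlinear equations and a convex set constraint is
studied for the scaled KKT test of Cartis, Gould and Toint. They gave a bound
of $O(\ep^{-1/p}\ed^{-(p+1)/p})$ evaluations of derivatives of order up to $p$,
where $\ep$ and $\ed$ are the primal and dual tolerances. We consider the class
in which only the Lipschitz constant of the $p$-th derivatives and the
available objective decrease are prescribed, as is standard when there are no
equations. For $p\ge2$, a feasible starting point and small tolerances, the
optimal number of evaluations on this class is shown to be
\[
\Theta\big(\ed^{-(p+1)/p}+\ep^{-1/(p+1)}\ed^{-1}\big),
\]
for both deterministic and randomized algorithms. The second term is forced by
problems with a linear objective, simple bounds, a Jacobian of full rank and
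only $O(\log(1/(\ep\ed)))$ variables. Their first and second derivatives grow as
the tolerances shrink. Some such growth is necessary: if these derivatives are
uniformly bounded, the cost for fixed $\ed$ is at most doubly logarithmic in
$1/\ep$.
\end{abstract}

\section{Introduction}

Cartis, Gould and Toint \cite{CGT} give two evaluation bounds for methods that
use derivatives of order up to $p$. The first extends the unconstrained bound
$O(\epsilon^{-(p+1)/p})$ of Birgin \emph{et al.} \cite{B17} to a convex feasible
set. Its only smoothness constant is the Lipschitz constant of the $p$-th
derivative, and the authors stress that no Lipschitz constant is needed for the
gradient. This bound is optimal by the work of Carmon \emph{et al.}
\cite{CDHS}. The second bound, $O(\ep^{-1/p}\ed^{-(p+1)/p})$, allows nonlinear
equality constraints. It concerns Karush--Kuhn--Tucker (KKT) conditions scaled by
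the size of the multipliers, and assumes bounds on the derivatives of every
order up to $p$. Two questions follow. Can the second result be obtained under
the assumptions of the first? If so, is a power of $1/\ep$ really necessary?

Related target-following methods are analyzed in \cite{B16,CGT3,CRS,Mar}, and
their bounds also contain powers of $1/\ep$. For inequality constraints, Hinder
and Ye \cite{HY} reach approximate Fritz John points in $O(\epsilon^{-7/4})$
second-order iterations. On the side of lower bounds, Shi and Wang \cite{SW}
treat first-order methods for regular equality constraints, and find a cost of
feasibility that is doubly logarithmic in the tolerance. Hamaguchi, Marumo and
Takeda \cite{HMT} show that the number of \emph{projections} onto a convex set
cannot be bounded without a Lipschitz constant for the gradient, although the
number of evaluations can. We know of no published lower bound, valid for all
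algorithms, that grows like a power of $1/\ep$ for fixed $\ed$.

We answer both questions positively for $p\ge2$ and a feasible starting point.
Let $L$ be the Lipschitz constant of the $p$-th derivatives and $\Delta$ the
available objective decrease. If nothing else is prescribed and the tolerances
are small, the optimal number of evaluations is
\begin{equation}\label{main}
\Delta\Big[L^{\frac1p}\,\ed^{-\frac{p+1}{p}}
 +L^{\frac1{p+1}}\,\ep^{-\frac1{p+1}}\,\ed^{-1}\Big]
\end{equation}
up to factors depending only on $p$. When $\ep=\ed$, this lowers the exponent
$(p+2)/p$ of \cite{CGT} to $(p+1)/p$. When $\ed$ is fixed, the exponent of $1/\ep$
is exactly $1/(p+1)$. Our main contribution is the example that forces the
second term of \eqref{main}. Its dimension is logarithmic in the reciprocal
tolerances, so the exponents in that term cannot be lowered even at the price
of a factor polynomial in the dimension.

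Section~\ref{upper-s} proves the upper bound, and also treats infeasible
starting points and the case of bounded first and second derivatives.
Section~\ref{lower-s} proves the lower bound. Section~\ref{disc-s} discusses the
results and their limitations.

\section{The upper bound}\label{upper-s}

We consider the problem
\begin{equation}\label{prob}
\min_{x\in\cF} f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$. We write $J$ for the Jacobian of $c$,
$\Lambda(x,y)=f(x)+\ip{y}{c(x)}$, and
$\cC_\beta=\{x\in\cF\mid\|c(x)\|\le\beta\}$. All norms are Euclidean or induced
by the Euclidean norm. An \emph{evaluation} returns $f$, $c$ and their
derivatives of order up to $p$ at one point. As in \cite{CGT}, the set $\cF$ is
known and no other work is counted.

Call $d$ \emph{admissible} at $x\in\cF$ if $x+d\in\cF$ and $\|d\|\le1$. The
criticality measure of a function $\phi$ is
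\[
\chi_\phi(x)=\max\{-\ip{\nabla\phi(x)}{d}\mid d\text{ admissible at }x\}.
\]
It is sublinear in $\phi$. If $N_\cF(x)$ is the normal cone, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{chidist}
\chi_\phi(x)\le \operatorname{dist}\big(-\nabla\phi(x),N_\cF(x)\big).
\end{equation}
A point $x\in\cF$ is \emph{acceptable} if either
\begin{equation}\label{infeas}
\|c(x)\|>\ep\quad\text{and}\quad\chi_{\frac12\|c\|^2}(x)\le\ed\|c(x)\|,
\end{equation}
or, for some $y\in\R^m$,
\begin{equation}\label{kkt}
\|c(x)\|\le\ep\quad\text{and}\quad\chi_\Lambda(x,y)\le\ed\|(y,1)\|.
\end{equation}
Up to constant factors in the thresholds, these are the two outcomes in the
final theorem of \cite{CGT}. Our assumptions, for an integer $p\ge1$, are as
follows.

\ass{AS.1}{The set $\cF$ is closed and convex, and contains the starting point
$x_0$.}
\ass{AS.2}{The map $(f,c)$ is $p$ times continuously differentiable near $\cF$,
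and its $p$-th derivative has Lipschitz constant $L>0$ on $\cF$.}
\ass{AS.3}{We have $x_0\in\cC_{\ep}$, and $f(x)\ge f(x_0)-\Delta$ for all
$x\in\cC_{\ep}$.}

Let $T_f(x,s)$ and $T_c(x,s)$ be the Taylor polynomials of degree $p$ at $x$. If
$x,x+s\in\cF$, then AS.1 and AS.2 imply
\begin{equation}\label{taylor}
\begin{aligned}
\|(f,c)(x+s)-(T_f,T_c)(x,s)\|&\le L\|s\|^{p+1},\\
\|\nabla(f,c)(x+s)-\nabla_s(T_f,T_c)(x,s)\|&\le L\|s\|^{p}.
\end{aligned}
\end{equation}
Our first algorithm minimizes an upper model of $f$ subject to an upper model of
$\|c\|\le\ep$. This is the principle of the moving balls method \cite{AST} and of
its high-order relatives \cite{DN,NN}. We add a multiple of $\|s\|$ to the model,
as in Ekeland's variational principle \cite{Eke}. Set
\[
\theta=\frac{\ed}{4},\qquad
r_*=\min\Big[\Big(\frac{\theta}{(2p+3)L}\Big)^{\frac1p},
\Big(\frac{\ep}{L}\Big)^{\frac1{p+1}}\Big].
\]

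\algo{Algorithm 2.1: Reducing the objective}{
For $k=0,1,\ldots$, do:
\begin{enumerate}
\item Evaluate at $x_k$, and let $s_k$ minimize
$T_f(x_k,s)+\theta\|s\|+L\|s\|^{p+1}$ subject to
\[
x_k+s\in\cF\quad\text{and}\quad\|T_c(x_k,s)\|+L\|s\|^{p+1}\le\ep .
\]
\item Set $x_{k+1}=x_k+s_k$. If $\|s_k\|<r_*$, return $x_{k+1}$.
\end{enumerate}}

\begin{lemma}\label{step-l}
Suppose that AS.1 and AS.2 hold and that $x_k\in\cC_{\ep}$. Then $s_k$ exists,
$x_{k+1}\in\cC_{\ep}$ and $f(x_{k+1})\le f(x_k)-\theta\|s_k\|$. If $\|s_k\|<r_*$,
then $x_{k+1}$ satisfies \eqref{kkt}.
\end{lemma}

\begin{proof}
The feasible set of the subproblem is compact and contains $s=0$. The first
three claims therefore follow from \eqref{taylor}.

Let $\|s_k\|<r_*$. The Fritz John rule for locally Lipschitz problems
\cite[Theorem~6.1.1]{Cla} provides $\lambda_0,\lambda\ge0$ with
$\lambda_0^2+\lambda^2=1$ such that $\lambda_0$ times a subgradient of the model
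objective, plus $\lambda$ times a subgradient of the model constraint, lies in
$-N_\cF(x_{k+1})$. Moreover $\lambda=0$ unless that constraint is active. If it is
active, then $T_c(x_k,s_k)\ne0$ because $L\|s_k\|^{p+1}<\ep$, and we set
$\bar y=\lambda T_c(x_k,s_k)/\|T_c(x_k,s_k)\|$. Otherwise we set $\bar y=0$. In both
cases $\|(\bar y,\lambda_0)\|=1$, and \eqref{chidist} and \eqref{taylor} give
\[
\chi_{\lambda_0f+\ip{\bar y}{c}}(x_{k+1})
\le\theta+2(p+1)L\|s_k\|^p+L\|s_k\|^p\le2\theta=\half\ed .
\]
If $\lambda_0>0$, then \eqref{kkt} holds with $y=\bar y/\lambda_0$. If
$\lambda_0=0$, then $\chi_\Lambda(x_{k+1},Y\bar y)\le\chi_f(x_{k+1})+\half Y\ed$ for
$Y\ge0$, and \eqref{kkt} holds with $y=Y\bar y$ and $Y=2\chi_f(x_{k+1})/\ed$.
\end{proof}

Every iteration but the last lowers $f$ by at least $\theta r_*$. Allowing one
more evaluation to compute $y$, we obtain the following bound.

\begin{theorem}\label{upper-t}
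Suppose that AS.1--AS.3 hold. Then Algorithm~2.1 finds $x$ and $y$ satisfying
\eqref{kkt} in at most
\[
2+\frac{4\Delta}{\ed}\max\Big[\Big(\frac{4(2p+3)L}{\ed}\Big)^{\frac1p},
\Big(\frac{L}{\ep}\Big)^{\frac1{p+1}}\Big]
\]
evaluations.
\end{theorem}

An infeasible starting point calls for a preliminary phase. Choose
$0<r_0\le(\theta/(41L))^{1/p}$, put $\theta_0=\theta$, and define
\[
r_{j+1}=\half r_j\,(r_j/r_0)^{1/2},\qquad
\theta_{j+1}=\theta_j+6Lr_j^{p+1}/r_{j+1}.
\]
Since $\theta_{j+1}-\theta_j=12Lr_0^p(r_j/r_0)^{p-1/2}\le12Lr_0^p\,2^{-j/2}$, we
have $\theta_j\le2\theta$ for all $j$.

\algo{Algorithm 2.2: Reducing the constraint violation}{
Set $j=0$. For $k=0,1,\ldots$, do:
\begin{enumerate}
\item Evaluate at $x_k$. Return $x_k$ if $\|c(x_k)\|\le\ep$ or if \eqref{infeas}
holds.
\item Let $s_k$ minimize $\|T_c(x_k,s)\|+\theta_j\|s\|$ subject to $x_k+s\in\cF$ and
$\|s\|\le r_j$.
\item Set $x_{k+1}=x_k+s_k$. If $\|s_k\|\le\half r_j$, call the step \emph{short} and
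increase $j$ by one.
\end{enumerate}}

\begin{lemma}\label{ph1-l}
Suppose that AS.1 and AS.2 hold. Then the iterates of Algorithm~2.2 stay within
distance $2\|c(x_0)\|/\theta+r_0$ of $x_0$. If $M$ bounds $\|J\|$ on this part of
$\cF$, the algorithm terminates after at most
\[
\frac{4\|c(x_0)\|}{\theta r_0}+4+\log_{3/2}\log_2\Big(2+\frac{(M+\theta)r_0}{\ep}\Big)
\]
evaluations.
\end{lemma}

\begin{proof}
Each step before the first short one lowers $\|c\|$ by at least
$\theta\|s_k\|-L\|s_k\|^{p+1}\ge\half\theta\|s_k\|\ge\frac14\theta r_0$. This bounds the
number and the total length of these steps.

We next show that a short step $s_k$, taken with index $j$, can only be followed
by a short step. The vector $s_k+s_{k+1}$ is feasible for the subproblem at $x_k$,
and $0$ is feasible for that at $x_{k+1}$. Hence, by \eqref{taylor},
\begin{align*}
\|c(x_{k+1})\|&\le\|c(x_{k+2})\|+\theta_j\|s_{k+1}\|+2Lr_j^{p+1},\\
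\|c(x_{k+2})\|+\theta_{j+1}\|s_{k+1}\|&\le\|c(x_{k+1})\|+Lr_j^{p+1}.
\end{align*}
Adding gives $(\theta_{j+1}-\theta_j)\|s_{k+1}\|\le3Lr_j^{p+1}$, that is
$\|s_{k+1}\|\le\half r_{j+1}$. The short steps have total length at most
$\half\sum_jr_j\le r_0$.

Finally, let $s_k$ be short with $r_j\le\ep/(M+\theta)$, and suppose that
$\|c(x_{k+1})\|>\ep$. As $Lr_j^{p+1}\le\theta r_j/41<\ep$, the vector $T_c(x_k,s_k)$ is
nonzero. The unit vectors along it and along $c(x_{k+1})$ differ by at most
$2Lr_j^{p+1}/\ep$. The constraint $\|s\|\le r_j$ is inactive, so the optimality of
$s_k$, \eqref{chidist} and \eqref{taylor} yield
\[
\frac{\chi_{\frac12\|c\|^2}(x_{k+1})}{\|c(x_{k+1})\|}
\le\theta_j+Lr_j^p+\frac{2MLr_j^{p+1}}{\ep}\le2\theta+\frac{3\theta}{41}<\ed .
\]
The algorithm therefore stops at $x_{k+1}$. The count follows from
$\log_2(r_0/r_j)\ge(3/2)^{j-1}$ for $j\ge1$.
\end{proof}

\begin{theorem}\label{general-t}
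Suppose that AS.1 and AS.2 hold, that $f_{\rm low}\le f\le f_{\rm up}$ on
$\cC_\beta$, and that $\ep\le\min[\beta,1]$ and $\ed\le1$.
\begin{enumerate}
\item[(i)] If $\|J\|\le M$ on $\cF$, an acceptable point can be found in
$O(\ed^{-(p+1)/p}+\ep^{-1/(p+1)}\ed^{-1})$ evaluations. The constant $M$ enters only
through the last term in Lemma~\ref{ph1-l}.
\item[(ii)] If $\nabla(f,c)$ is bounded by $M$ and has Lipschitz constant $M$ on
$\cF$, then $O(\ed^{-(p+3)/(p+1)}+\log\log(4/\ep))$ evaluations also suffice.
\end{enumerate}
The implied constants depend only on $p$, $L$, $M$, $\beta$, $\|c(x_0)\|$ and
$f_{\rm up}-f_{\rm low}$.
\end{theorem}

\begin{proof}
For (i), run Algorithm~2.2 with the largest allowed $r_0$ and, unless
\eqref{infeas} is reached, continue with Algorithm~2.1.

For (ii), let $\eta=\min[\beta,\ed^2/(100M)]$. If $\ep\ge\eta$, the claim follows from
(i). Otherwise apply (i) with tolerances $(\eta,\half\ed)$. This costs
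$O(\ed^{-(p+3)/(p+1)})$ evaluations. It gives either \eqref{infeas}, or
$x\in\cC_\eta$ and $y$ with $\chi_\Lambda(x,y)\le\half\ed\|(y,1)\|$. In the second case,
run Algorithm~2.2 from $x$ with tolerances $(\ep,\ed)$ and
$r_0=\min[(\theta/(41L))^{1/p},\ed/(12M)]$. By Lemma~\ref{ph1-l}, it stops after
$O(\log\log(4/\ep))$ evaluations at a point $x'$ with
$\delta=\|x'-x\|\le\ed/(6M)$. If $d$ is admissible at $x'$, then $(d+x'-x)/(1+\delta)$
is admissible at $x$. Using also $\chi_\Lambda(x,y)\le M\|(y,1)\|$, we obtain
\[
\chi_\Lambda(x',y)\le(1+\delta)\chi_\Lambda(x,y)+2M\delta\|(y,1)\|
\le(\half\ed+3M\delta)\|(y,1)\|\le\ed\|(y,1)\|.
\]
Thus $x'$ is acceptable.
\end{proof}

\section{The lower bound}\label{lower-s}

We now show that the term $\ep^{-1/(p+1)}\ed^{-1}$ in Theorem~\ref{upper-t} is
necessary when $p\ge2$. The plan is to make the algorithm follow a hidden valley
whose slope is of order $\ed$ and whose width is of order
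$\rho\approx\ep^{1/(p+1)}$. Hidden paths are a classical source of lower bounds
\cite{Ald,Vav,Zha,BM}. For small $\ep$, however, this valley is far too narrow to
be written into an objective satisfying AS.2.

We therefore build one \emph{known} function that contains every possible piece of
valley, each multiplied by a switch. Unknown constraints set the switches, using
bumps of height $4\ep$ and width $\rho$, which AS.2 does allow. The known function
is insensitive to small errors in the switches, so the switches create no large
multipliers that would relax \eqref{kkt}. Finally, we encode the known function by
quadratic equations, which contribute nothing to $L$.

We begin with the valley, in variables $z=(\tau,w)\in\R\times\R^3$. A \emph{path} is a
sequence $\gamma=(\gamma_t)_{t\in\Z}$ in $\Z^3$ with $\gamma_t=0$ for $t\le1$ and
$\gamma_{t+1}-\gamma_t\in\{-1,1\}^3$ for $t\ge1$. With $\zeta_+=\max[\zeta,0]$, let
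\[
\bar\alpha(\zeta)=\big(\cos\tfrac{\pi\zeta}{2}\big)_+^2,\qquad
D(\zeta)=\half\zeta^2-\half(\zeta-1)_+^2-\half(-\zeta-1)_+^2 .
\]
Thus $D'(\zeta)$ is the projection of $\zeta$ onto $[-1,1]$. Let $\alpha$ equal
$\bar\alpha$ on $[-1,1]$ and vanish elsewhere. Then $\alpha$ is $C^1$, it agrees with
$\bar\alpha$ on $[-3,3]$, and $\sum_{t\in\Z}\alpha(\tau-t)=1$. The $C^1$ curve
$\Gamma(\tau)=\sum_t\alpha(\tau-t)\gamma_t$ vanishes for $\tau\le1$. It satisfies
$\|\Gamma'\|_\infty\le\pi/2$, and $\|\Gamma(\tau)-\gamma_t\|_\infty\le1$ when
$|\tau-t|\le1$. For an integer $N\ge2$, define $\cZ=[-3N,3N]^4$ and
\begin{equation}\label{gdef}
b(z)=\prod_{i=1}^3\alpha\Big(\frac{w_i-\Gamma_i(\tau)}{2}\Big),\qquad
g(z)=D(\tau)+\frac1{12}\sum_{i=1}^3D(w_i)-4(\tau+N)\,b(z).
\end{equation}
Note that $|g|\le20N$ on $\cZ$. We say that $z$ is \emph{terminal} if $\tau\ge N$ and
$b(z)>0$.

\begin{lemma}\label{valley-l}
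If $z\in\cZ$ is not terminal, there is a unit vector $e$ such that $z+Ne\in\cZ$ and
$\ip{\nabla g(z)}{e}\le-1/24$.
\end{lemma}

\begin{proof}
Since $\cos^6(\pi/8)>\half$, we have
\begin{equation}\label{offcentre}
b(z)<\half\quad\Longrightarrow\quad|w_i-\Gamma_i(\tau)|>\half\ \text{ for some }i.
\end{equation}

If $\tau\le-1$, then $\partial_\tau g=-1-4b\le-1$, and we take $e=(1,0)$.

If $|\tau|\le1$ and $b\ge\half$, then $\partial_\tau g\le1-2$, and the same $e$ works. If
$|\tau|\le1$ and $b<\half$, choose $i$ by \eqref{offcentre} and let $e$ move $w_i$ towards
zero. The derivative of $b$ along $e$ is nonnegative and $\tau+N>0$, so the derivative
of $g$ is at most $-1/24$.

If $\tau\ge1$ and $b(z)=0$, then $\nabla b(z)=0$, and we take $e=(-1,0)$.

There remains the case $1\le\tau<N$ and $b(z)>0$. Here $\|z\|_\infty\le2N$, so it is
enough to show that $\|\nabla g(z)\|\ge1/24$. The vector $d=(1,\Gamma'(\tau))$ has norm
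less than $3$ and is orthogonal to $\nabla b(z)$. Hence
\[
|\ip{\nabla g(z)}{d}-(1-4b)|\le\pi/8<\half ,
\]
which gives $\|\nabla g\|\ge1/12$ if $b\le1/16$ or $b\ge\half$. For $1/16<b<\half$, choose
$i$ by \eqref{offcentre}. Then
$|\partial_{w_i}b|\ge\frac\pi2\,b\tan\frac\pi8>\frac1{25}$, and so
$|\partial_{w_i}g|\ge\frac{12}{25}-\frac1{12}$.
\end{proof}

We next introduce the switches. Put $z_t=(t,\gamma_t)$, and define the \emph{type} of
$t$ as
\[
\ell(t)=\big(t\bmod4,\ \gamma_t\bmod8,\ \gamma_t-\gamma_{t-1},\
\gamma_{t+1}-\gamma_t\big).
\]
Types belong to $\{0,\ldots,3\}\times\{0,\ldots,7\}^3\times\{-1,0,1\}^3\times\{-1,0,1\}^3$,
a set whose cardinality $\nu$ is an absolute constant. For each element
$\ell=(r,q,\xi^-,\xi^+)$ of this set, let
\[
\Phi_\ell(z)=\bar\alpha(\tau-r)\prod_{i=1}^3\bar\alpha\Big(
\frac{w_i-q_i+\bar\alpha(\tau-r+1)\xi_i^--\bar\alpha(\tau-r-1)\xi_i^+}{2}\Big).
\]
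Let $\cB_1=(-1,1)\times(-3,3)^3$ and $\cB_2=(-2,2)\times(-4,4)^3$. Fix a $C^\infty$
function $\omega:\R^4\to[0,1]$ that equals one on $\cB_1$ and has compact support in
$\cB_2$. Define $h:\R^4\to\R^\nu$ by
\begin{equation}\label{hdef}
h_\ell(z)=\sum_{t:\ \ell(t)=\ell}\omega(z-z_t).
\end{equation}
The $C^1$ function
$\sigma(\zeta)=18[(\zeta-\frac13)_+^2-2(\zeta-\frac12)_+^2+(\zeta-\frac23)_+^2]$ is zero for
$\zeta\le\frac13$ and one for $\zeta\ge\frac23$. For $v\in\R^\nu$, set
\[
G(z,v)=D(\tau)+\frac1{12}\sum_{i=1}^3D(w_i)-4(\tau+N)\sum_\ell\sigma(v_\ell)\Phi_\ell(z).
\]
Unlike $g$ and $h$, the function $G$ does not depend on the path.

\begin{lemma}\label{switch-l}
The terms of each sum \eqref{hdef} have disjoint supports. If
$\|v-h(z)\|_\infty<\frac13$, then $G(z,v)=g(z)$ and $\nabla G(z,v)=(\nabla g(z),0)$.
\end{lemma}

\begin{proof}
Fix $\ell=(r,q,\xi^-,\xi^+)$, and consider the grid
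$\mathcal G=(r,q)+4\Z\times(8\Z)^3$. It contains $z_t$ whenever $\ell(t)=\ell$, and the
translates of $\cB_2$ by its points are disjoint. This proves the first claim.

Because $\bar\alpha(\zeta+1)+\bar\alpha(\zeta-1)\le1$, the function $\Phi_\ell$ vanishes
outside $\mathcal G+\cB_1$. On that set, $h_\ell$ equals one on the boxes $z_t+\cB_1$ with
$\ell(t)=\ell$, and zero on the other boxes. Hence
$\sigma(v_\ell)\Phi_\ell(z)=h_\ell(z)\Phi_\ell(z)$ whenever $|v_\ell-h_\ell(z)|<\frac13$.

Now let $\ell(t)=\ell$ and $z\in z_t+\cB_1$. Then
\[
\Gamma(\tau)=\gamma_t-\alpha(\tau-t+1)\xi^-+\alpha(\tau-t-1)\xi^+
\quad\text{and}\quad\|w-\Gamma(\tau)\|_\infty<4 .
\]
Since $\bar\alpha$ has period $4$ and agrees with $\alpha$ on $[-3,3]$, we obtain
$\Phi_\ell(z)=\alpha(\tau-t)b(z)$. This last product vanishes outside $z_t+\cB_1$.
Therefore $\sum_\ell h_\ell\Phi_\ell=\sum_t\alpha(\tau-t)b=b$. Thus $G(z,v)=g(z)$ on the
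open set $\|v-h(z)\|_\infty<\frac13$, and we may differentiate this identity there.
\end{proof}

We now replace $G$ by a polynomial that is cheap to compute. The proof uses
repeated squaring and the Newton--Schulz iteration for the sign function.

\begin{lemma}\label{poly-l}
Let $B\ge200N$. There is a polynomial $P$, computable from $(z,v)$ and real constants
by $O(\log B)$ additions and multiplications, such that $|P-G|\le1/B$ and
$\|\nabla P-\nabla G\|\le1/B$ on $[-B,B]^{4+\nu}$. The implied constant is absolute.
\end{lemma}

\begin{proof}
We first show that, for $A\ge2$, the functions $\cos\zeta$ and $\zeta_+^2$ can be
approximated on $[-A,A]$, with error at most $1/A$ in value and derivative, using
$O(\log A)$ operations.

If $2^j\ge A^2$, then $(1+\mathrm i\zeta/2^j)^{2^j}$ and its derivative differ from
$e^{\mathrm i\zeta}$ and its derivative by $O(A^2/2^j)$. This power is computed by $j$
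complex squarings, which settles the case of the cosine.

For $\zeta_+^2$, let $S_0=\zeta/A$ and $S_{i+1}=\half S_i(3-S_i^2)$, and use
$\half\zeta^2(1+S_j)$. Each $S_i$ has the sign of $\zeta$, and $|S_i|\le|S_{i+1}|\le1$. The
chain rule gives
\[
\Big|\zeta\frac{dS_j}{d\zeta}\Big|=|S_j|\prod_{i<j}\frac{3(1-S_i^2)}{3-S_i^2}
\le3E,\qquad\text{where }E=1-|S_{j-1}| .
\]
The errors in value and derivative are thus at most $\half\zeta^2E$ and
$\frac52|\zeta|E$. Both are below $1/A$ if $|\zeta|\le1/(3A)$. Otherwise
$|S_0|\ge1/(3A^2)$. While $|S_i|\le\half$, each iteration multiplies $|S_i|$ by at least
$11/8$, and afterwards it multiplies $1-|S_i|$ by at most $5/8$. Hence
$E\le1/(3A^3)$ for some $j=O(\log A)$, which is sufficient.

The formula for $G$ consists of an absolutely bounded number of additions,
multiplications and applications of these two functions, with constants of modulus at
most $B$. On the cube, all its intermediate results and their gradients are bounded by
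a fixed power of $B$. Take $A$ to exceed this bound by at least one, and substitute the
two approximations. The derivatives of $\cos\zeta$ and $\zeta_+^2$ have Lipschitz constant
at most $2$. So an operation whose arguments have errors at most $\eta\le1$, in value
and gradient, produces errors at most $B^{O(1)}(\eta+1/A)$. By induction along the
formula, the final errors are at most $B^{O(1)}/A$ once $A$ is a sufficiently large fixed
power of $B$, and a further such increase makes them at most $1/B$.
\end{proof}

We can now define the hard problems. Let $p\ge2$,
$\kappa_\omega=4\sqrt\nu\max\|\nabla^{p+1}\omega\|$ and $\kappa_h=\sqrt\nu\max\|\nabla\omega\|$.
Suppose that
\begin{equation}\label{small}
\ep\le L/\kappa_\omega\quad\text{and}\quad\ed\le\Delta/(2\cdot10^4),
\end{equation}
and set
\begin{equation}\label{params}
\rho=\Big(\frac{\kappa_\omega\ep}{L}\Big)^{\frac1{p+1}},\qquad
N=\Big\lfloor\frac{\Delta}{10^4\,\ed\,\rho}\Big\rfloor,\qquad
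B=200\Big[(1+\kappa_h)N+\frac{\ed}{\ep}\Big].
\end{equation}
Then $\rho\le1$ and $N\ge\max[2,1/\rho]$. Write $u=(z,v)$ and
$\cU=\cZ\times[-B,B]^\nu$. Following the usual reduction of polynomial problems to
quadratic ones \cite{Sho}, we write the computation of $P$ as
\[
a_j=q_j(u,a_1,\ldots,a_{j-1})\qquad(j=1,\ldots,k),
\]
where $k=O(\log B)$ and each $q_j$ is a polynomial of degree at most two. Let
$\bar a(u)\in\R^k$ be the solution of this recursion, so that $\bar a_k=P$. Put
$R=1+B\max_{\cU}\|\bar a'\|$, and define successively
\[
A_j=R+1+\max\{|q_j(u,a_1,\ldots,a_{j-1})|\mid u\in\cU,\ |a_i|\le A_i\text{ for }i<j\}.
\]
The variables of our problem are $x=(\rho z,\mu v,\mu a)$, and $\cF$ is the box given by
$u\in\cU$ and $|a_j|\le A_j$. We choose $\mu>0$ so small that the components
$(\mu v,\mu a)$ range over a set of diameter at most $\half$. Consequently,
\begin{equation}\label{adm}
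d=(\rho\,\delta z,\mu\,\delta v,\mu\,\delta a)\ \text{ is admissible if }\
x+d\in\cF\ \text{ and }\ \|\delta z\|\le1/(2\rho).
\end{equation}
Let $M_q$ bound all $|\partial q_i/\partial a_j|$ on $\cF$, and let
$K_j=K(1+M_q)^{k-j}$, where $K>0$ is chosen below. The objective and the constraints
$c=(c^{(1)},c^{(2)})$ are
\begin{equation}\label{hard}
f(x)=192\,\ed\,\rho\,a_k,\qquad c^{(1)}(x)=4\ep\,\big(v-h(z)\big),\qquad
c^{(2)}_j(x)=K_j(a_j-q_j).
\end{equation}
The starting point $x_0$ is given by $z=(-2,0)$, $v=h(z)$ and $a=\bar a(u)$. It lies in
$\cF$, satisfies $c(x_0)=0$, and is the same for all paths. The path enters the problem
only through $h$. The Jacobian has full row rank everywhere, because its $(v,a)$ part
is triangular with nonzero diagonal.

\begin{lemma}\label{hard-l}
Suppose that $p\ge2$ and that \eqref{small} holds. There is a value of $K$ for which,
whatever the path,
\begin{enumerate}
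\item[(i)] problem \eqref{hard} satisfies AS.1--AS.3, and $f$ varies by at most $\Delta$ on
$\cC_{\ep}$;
\item[(ii)] $\chi_{\frac12\|c\|^2}(x)\ge2\ed\|c(x)\|$ for all $x\in\cF$;
\item[(iii)] if $x\in\cC_{\ep}$ and $z$ is not terminal, then
$\chi_\Lambda(x,y)\ge2\ed(1+\|y\|)$ for all $y$.
\end{enumerate}
In particular, $z$ is terminal at every acceptable point.
\end{lemma}

\begin{proof}
We first construct displacements at points $x\in\cF$ with $\|c^{(2)}(x)\|\le\ep$. Let
$\|\delta z\|\le N$, and let $\hat y=(\hat y^{(1)},\hat y^{(2)})$ be a unit vector. The equation
\begin{equation}\label{Jd}
J(x)d=-2\ed\,\hat y
\end{equation}
is solved by taking
\begin{equation}\label{dv}
\delta v=h'(z)\delta z-\frac{\ed}{2\ep}\hat y^{(1)},\qquad
\delta a_j=\ip{\nabla q_j}{(\delta u,\delta a_1,\ldots,\delta a_{j-1})}
-\frac{2\ed}{K_j}\hat y_j^{(2)},
\end{equation}
where $\delta u=(\delta z,\delta v)$. By \eqref{params}, $\|\delta u\|\le B/200$. We also have
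$|a_j-q_j|\le\ep/K$. Induction on $j$ shows that $a-\bar a(u)$ and
$\delta a-\bar a'(u)\delta u$ tend to zero as $K\to\infty$. The convergence is uniform over
such $x$, all $\|\delta u\|\le B$ and all $\hat y$, and it does not involve $h$. We may
therefore choose $K$, independently of the path, so large that
\begin{equation}\label{Klarge}
|a_j-q_j|\le1,\qquad|a_k-P(u)|\le1,\qquad\|\delta a-\bar a'(u)\delta u\|\le\tfrac1{200}.
\end{equation}
Then $|\delta a_j|\le R$, and hence $|a_j+\delta a_j|\le A_j$. To apply \eqref{adm}, it will
only remain to check the components $z$ and $v$.

(i) As $p+1\ge3$, only $h$ contributes to $\nabla^{p+1}(f,c)$. By the first claim of
Lemma~\ref{switch-l}, this derivative has norm at most
$\kappa_\omega\ep\rho^{-(p+1)}=L$, which is AS.2. On $\cC_{\ep}$ we have
$\|v-h(z)\|\le\frac14$, and so $G(u)=g(z)$. Lemma~\ref{poly-l} and \eqref{Klarge} then give
$|a_k|\le20N+2\le21N$. Thus $f$ varies by at most $8064\,\ed\rho N\le\Delta$ on this set.

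(ii) We may assume that $c(x)\neq0$. If $\|c^{(2)}(x)\|\le\ep$, use \eqref{dv} with
$\delta z=0$ and $\hat y=c(x)/\|c(x)\|$. Each $v_\ell$ then moves in the direction of
$h_\ell(z)\in[0,1]$, by at most $B/200$, and so remains in $[-B,B]$. Hence $d$ is
admissible, and \eqref{Jd} gives the claim.

If $\|c^{(2)}(x)\|>\ep$, let $j$ maximize $|c_j^{(2)}(x)|$. Let $d$ change $a_j$ alone, by one
unit in the direction of $q_j$. This is admissible by the definition of $A_j$, and
\[
-\ip{c(x)}{J(x)d}\ge\Big(K_j-M_q\sum_{i>j}K_i\Big)|c_j^{(2)}(x)|
=K|c_j^{(2)}(x)|\ge\frac{K}{\sqrt k}\,\|c^{(2)}(x)\|.
\]
Moreover $\|c^{(1)}(x)\|\le4\sqrt\nu(B+1)\ep\le4\sqrt\nu(B+1)\|c^{(2)}(x)\|$. The claim follows
if we also require $K\ge2\ed\sqrt k\,[1+4\sqrt\nu(B+1)]$.

(iii) Take $e$ from Lemma~\ref{valley-l}, and use \eqref{dv} with $\delta z=e/(2\rho)$ and
$\hat y=y/\|y\|$ (any unit vector if $y=0$). Then $z+\delta z\in\cZ$ because
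$1/(2\rho)\le N$, and $\|v+\delta v\|_\infty\le\frac54+B/200\le B$. So $d$ is admissible.
Using \eqref{Klarge} and Lemmas~\ref{poly-l}, \ref{switch-l} and \ref{valley-l}, we find
\[
\delta a_k\le\ip{\nabla P(u)}{\delta u}+\tfrac1{200}
\le\ip{\nabla g(z)}{\delta z}+\tfrac1{100}
\le-\frac1{48\rho}+\frac1{100}\le-\frac1{96\rho}.
\]
Thus $\ip{\nabla f(x)}{d}\le-2\ed$, while $\ip{y}{J(x)d}=-2\ed\|y\|$ by \eqref{Jd}.
\end{proof}

It remains to show that terminal points are hard to find. We resample the end of a
random walk, as in the adversary arguments of Aaronson \cite{Aar} and Zhang \cite{Zha}
for local search.

\begin{lemma}\label{walk-l}
Let the increments $\gamma_{t+1}-\gamma_t$, $t\ge1$, be independent and uniform on
$\{-1,1\}^3$. Consider an algorithm, possibly randomized, that makes at most $Q$
evaluations on problem \eqref{hard}. Then it returns a point whose $z$ is terminal with
probability at most $1536\,(Q+1)/N$.
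\end{lemma}

\begin{proof}
Say that a point \emph{meets $\gamma$ at time $t$} if its $z$ lies in $z_t+\cB_2$. A point
with terminal $z$ meets $\gamma$ at time $\lfloor\tau\rfloor\ge N$.

Draw $t_0$ uniformly from $\{1,\ldots,N\}$. Let $\gamma'$ agree with $\gamma$ for $t\le t_0$ and
have fresh independent increments afterwards. Run the algorithm on both paths with the
same random seed. Each run generates at most $Q+1$ points, including its output. Let
$\mathcal E$ be the event that a point of the run on $\gamma$ meets $\gamma'$ at a time
$t\ge t_0$. Let $\mathcal E'$ be the event with the two paths exchanged. By symmetry these
events have equal probability.

Suppose that neither occurs. For $t<t_0$, the two paths have the same $z_t$ and the same
$\ell(t)$. A point common to both runs meets neither path at a time $t\ge t_0$, so the two
functions $h$ agree near it. By induction the runs coincide, and their output is not
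terminal for $\gamma$. The probability to be bounded is therefore at most
$2\Pr[\mathcal E]$.

Now condition on $\gamma$ and on the seed. This fixes the points of the run on $\gamma$.
Each of them can meet $\gamma'$ at no more than four given times $t$. After $j$ steps, a
simple random walk on $\Z$ has at most four possible positions in an open interval of
length $8$, each of probability at most $(j+1)^{-1/2}$. The three coordinates of
$\gamma'_t-\gamma_{t_0}$ are independent walks of this kind. Hence
\[
\Pr[\mathcal E]\le4(Q+1)\,\frac1N\sum_{j\ge0}\frac{64}{(j+1)^{3/2}}\le\frac{768\,(Q+1)}{N}.
\qedhere
\]
\end{proof}

\begin{theorem}\label{lower-t}
Let $p\ge2$, and let $L$, $\Delta$, $\ep$ and $\ed$ be positive and satisfy \eqref{small}. There
is a family of $C^\infty$ problems satisfying AS.1--AS.3, in dimension
$n=O(\log(N+\ed/\ep))$ with $N$ as in \eqref{params}, that share a box $\cF$, a linear
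objective and a feasible starting point, and have the following property. If an
algorithm makes at most $Q$ evaluations and returns an acceptable point with probability
at least $2/3$ on each of them, then
\[
Q+1\ge\kappa_p\,\Delta\,L^{\frac1{p+1}}\,\ep^{-\frac1{p+1}}\,\ed^{-1},
\]
where $\kappa_p>0$ depends only on $p$. This remains true if evaluations are allowed outside
$\cF$ and return derivatives of every order.
\end{theorem}

\begin{proof}
Take the problems \eqref{hard}, for which $n=4+\nu+k=O(\log B)$. Lemmas~\ref{hard-l} and
\ref{walk-l} give $Q+1\ge N/2304$, and $N\ge\Delta/(2\cdot10^4\ed\rho)$. The proof of
Lemma~\ref{walk-l} uses only that an evaluation depends on the functions in an arbitrarily
small neighbourhood of the point, which gives the last statement.
\end{proof}

The first term of \eqref{main} comes from the following result of Carmon \emph{et al.}
\cite[Theorem~2]{CDHS}. For each $p$ there is $\kappa'_p>0$ such that, for all
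$\Delta,L,\epsilon>0$ and every randomized algorithm using derivatives of any order, there is a
$C^\infty$ function $\phi$ on some $\R^n$ with these properties. Its $p$-th derivative has
Lipschitz constant $L$, it satisfies $\phi(0)-\inf\phi\le\Delta$, and the algorithm needs at least
$\kappa'_p\Delta L^{1/p}\epsilon^{-(p+1)/p}$ iterates to reach $\|\nabla\phi\|\le\epsilon$ with
probability $1/2$.

\begin{theorem}\label{final-t}
For each $p\ge2$ there is $\kappa>0$ such that the following holds whenever $\ep\le\kappa L$ and
$\ed\le\kappa\min[1,\Delta]$. Consider all problems, of any dimension, that satisfy AS.1--AS.3
and $c(x_0)=0$. The least number of evaluations that suffices to return an acceptable point
on each of them equals \eqref{main}, up to factors depending only on $p$. This is true both for
deterministic algorithms and for randomized algorithms with success probability $2/3$.
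\end{theorem}

\begin{proof}
Add a variable $x_{n+1}$ to the function $\phi$ above, and take $\cF=\R^{n+1}$, $f=\phi$,
$c=x_{n+1}$ and $x_0=0$. Since $\ed<1$, \eqref{infeas} is impossible. Condition \eqref{kkt}
implies $\|\nabla\phi\|^2+y^2\le\ed^2(y^2+1)$, and hence $\|\nabla\phi\|\le\ed$. Together with
Theorem~\ref{lower-t}, this bounds $Q+1$ below by a multiple of each term of \eqref{main}.
Theorem~\ref{upper-t} gives the matching upper bound. The additive constants are absorbed for
small $\kappa$, because \eqref{main} is then at least $1/\kappa$.
\end{proof}

\section{Discussion}\label{disc-s}

The assumptions that suffice in \cite{CGT} for convex constraints also suffice for nonlinear
equations, once a nearly feasible point is known. For $p\ge2$, the bound
$O(\ep^{-1/p}\ed^{-(p+1)/p})$ can then be improved to \eqref{main} and no further. For fixed $L$
and $\Delta$, equations leave the order of the complexity unchanged as long as
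$\ep\ge\ed^{(p+1)/p}$. Below this threshold, the primal tolerance determines the cost.

Bounds on the low-order derivatives thus play different roles in the two settings. With convex
constraints alone, dropping them does not worsen the bound $O(\epsilon^{-(p+1)/p})$. With
nonlinear equations and fixed $\ed$, dropping them changes the cost from $O(\log\log(1/\ep))$ to
$\Theta(\ep^{-1/(p+1)})$. The cause is not a failure of constraint qualification, since the
problems \eqref{hard} have a Jacobian of full rank and no infeasible stationary points. The
lower bound also holds for any test that implies \eqref{kkt}. Examples are the unscaled test
$\chi_\Lambda\le\ed$ and, by \eqref{chidist}, the tests based on the normal cone.

The results have limitations. Each problem \eqref{hard} satisfies the assumptions made in
\cite{CGT} for general constraints, with $\beta=\ep$, and its derivatives of orders $3$ to $p+1$
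are $O(L)$. But its first and second derivatives are very large and depend on the tolerances.
Theorem~\ref{lower-t} is therefore not a lower bound for the class in which all derivatives are
bounded by a fixed constant. Indeed, Theorem~\ref{general-t}(ii) rules out such a bound as
$\ep\to0$, and we do not claim that its exponent $(p+3)/(p+1)$ is optimal. The logarithmic
dimension concerns only the second term of \eqref{main}, since the first relies on the
high-dimensional functions of \cite{CDHS}.

Finally, our algorithms use the value of $L$ and solve nonconvex subproblems globally. For
Algorithm~2.1, the proof of Lemma~\ref{step-l} shows that any feasible Fritz John point of the
subproblem with model value at most $f(x_k)$ would do. We make no claim about the arithmetic cost
of finding one.

\end{document}
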